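\documentclass[11pt, letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A short proof of the free energy central limit theorem\\
for the Ghatak--Sherrington model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a self-contained proof of Sheng's central limit theorem for the free
energy of the Ghatak--Sherrington model at high temperature, including its
$O(N^{-1/2})$ error term. The proof consists of one Gaussian interpolation
identity and Hoeffding's inequality. It needs no stochastic calculus, cavity
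method or Gronwall argument, and it quotes no overlap estimate.
\end{abstract}

\section{Introduction}
Fix an integer $S\ge1$, an inverse temperature $\beta\ge0$ and fields
$h,D\in\R$. On configurations $\sigma\in\{0,\pm1,\dots,\pm S\}^N$, the
Ghatak--Sherrington (GS) model has Hamiltonian and partition function
\[
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{i,j}\sigma_i\sigma_j
+D\sum_i\sigma_i^2+h\sum_i\sigma_i,
\qquad Z_N=\sum_\sigma e^{H_N(\sigma)},
\]
where the $g_{i,j}$ are independent standard Gaussian variables.

Sheng \cite{She24} proved a central limit theorem for $\log Z_N$ at small
$\beta$. Following \cite{CN95,Tin05}, that proof applies It\^o's formula to
forward and time-reversed Brownian motions and arrives at an integral equation
for the characteristic function. The error terms are handled by the overlap
concentration of Auffinger and Chen \cite[Proposition 2]{AC21}, which takes a
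separate cavity argument. (That estimate is stated for the original Gibbs
measure, but is needed along the whole interpolation.) The work closest to ours
is that of Guerra and Toninelli on the Sherrington--Kirkpatrick model. They
obtain overlap concentration from a quadratic coupling of two replicas and a
Gronwall argument \cite{GT02a}, and then derive and solve an integral equation
for the characteristic function \cite{GT02b}. See \cite{KN26} for a recent
version of the first step and \cite{DW20} for a multi-species version of the
second.

We keep Guerra's interpolation \cite{Gue01} and the quadratic coupling, and make
two changes.
\begin{itemize}
\item We lower the strength $\lambda$ of the coupling $\lambda Q$ twice as fast
as in \cite{GT02a,KN26}. The free energy gained from the coupling is then
nonincreasing, up to a bounded error, because tilting a measure by
$e^{\lambda Q}$ raises the mean of $Q$. This removes the Gronwall argument. It
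is a logarithmic counterpart of Lata\l a's monotonicity argument
\cite[Section 1.4]{Tal11} in which no Gibbs average is differentiated in time.
We include the self-overlaps in $Q$, so they need no separate treatment.
\item We add an independent Gaussian variable to $\log Z_N$, a device borrowed
from the Aizenman--Sims--Starr scheme \cite{ASS03}. The result can be compared
directly with a sum of i.i.d.\ variables. This removes the integral equation,
and it explains the term $\beta^2q^2/2$ below: this is the variance, per spin,
that was added.
\end{itemize}
Both steps are read off from the same identity, Lemma \ref{lem:identity}.

To state the theorem, let $\eta\sim\mathcal N(0,1)$ and put
\[
w(\gamma)=\exp\Big((\beta\sqrt q\,\eta+h)\gamma
+\Big(\frac{\beta^2}{2}(p-q)+D\Big)\gamma^2\Big),
\qquad W=\sum_{\gamma=-S}^S w(\gamma),
\]
where $(p,q)\in[0,S^2]^2$ solves the equations of \cite{AC21},
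\begin{equation}\label{eq:pq}
p=\E\Big[\sum_\gamma\gamma^2\,\frac{w(\gamma)}{W}\Big],\qquad
q=\E\Big[\Big(\sum_\gamma\gamma\,\frac{w(\gamma)}{W}\Big)^2\Big].
\end{equation}

\begin{theorem}\label{thm:main}
Let $0\le\beta\le1/(3S^2)$ and $h,D\in\R$. Then \eqref{eq:pq} has a unique
solution, and
\[
F_N=\sqrt N\Big(\frac1N\log Z_N-\E\log W-\frac{\beta^2}{4}(q^2-p^2)\Big)
\]
converges in distribution to $\mathcal N(0,\nu^2)$, where
\[
\nu^2=\Var(\log W)-\frac{\beta^2q^2}{2}\ \ge0 .
\]
\end{theorem}
Here $\mathcal N(0,0)$ is the point mass at $0$. The constant $\E\log W$ is the
one written $\frac1N\E\log Z_0$ in \cite{She24}.

\section{Set up}
The right-hand sides of \eqref{eq:pq} define a continuous map of $[0,S^2]^2$ to
itself, so a solution exists by Brouwer's theorem. Fix any solution $(p,q)$.

Let $z,\eta_1,\dots,\eta_N$ be standard Gaussian variables, independent of each
other and of the $g_{i,j}$. For $0\le t\le1$ set
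\begin{align*}
\cH_t(\sigma)={}&\sqrt t\,\Big(\frac{\beta}{\sqrt N}\sum_{i<j}g_{i,j}\sigma_i\sigma_j
+\beta q\sqrt{N/2}\;z\Big)+\sqrt{1-t}\;\beta\sqrt q\sum_i\eta_i\sigma_i\\
&+(1-t)\Big(\frac{\beta^2}{2}(p-q)\sum_i\sigma_i^2+\frac{\beta^2N}{4}(q^2-p^2)\Big)
+D\sum_i\sigma_i^2+h\sum_i\sigma_i .
\end{align*}
Write $R_{k,l}=\frac1N\sum_i\sigma_i^k\sigma_i^l$ for the overlap of
configurations $\sigma^k$ and $\sigma^l$. We measure the deviations of the
overlaps within a pair $(\sigma^1,\sigma^2)$, and between this pair and a second
pair $(\sigma^3,\sigma^4)$, by
\begin{align*}
Q&=\frac{\beta^2N}{4}\big[(R_{1,1}-p)^2+(R_{2,2}-p)^2+2(R_{1,2}-q)^2\big],\\
T&=\frac{\beta^2N}{4}\sum_{k=1,2}\ \sum_{l=3,4}(R_{k,l}-q)^2 .
\end{align*}
The free energy of a coupled pair is
\[
L_{t,\lambda}=\log\sum_{\sigma^1,\sigma^2}
\exp\big(\cH_t(\sigma^1)+\cH_t(\sigma^2)+\lambda Q\big).
\]
Let $\av{\cdot}_{t,\lambda}$ be the average over two pairs $(\sigma^1,\sigma^2)$
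and $(\sigma^3,\sigma^4)$ drawn independently from the corresponding Gibbs
measure. When $\lambda=0$ the four configurations are i.i.d.\ given the
disorder, so
\begin{equation}\label{eq:TQ}
\av{T}_{t,0}=\beta^2N\av{(R_{1,2}-q)^2}_{t,0}\le2\av{Q}_{t,0}.
\end{equation}
Let $W_i$ be $W$ with $\eta_i$ in place of $\eta$. The two ends of the uncoupled
interpolation are
\begin{equation}\label{eq:ends}
\tfrac12L_{1,0}=\log Z_N+\beta q\sqrt{N/2}\;z,\qquad
\tfrac12L_{0,0}=\sum_i\log W_i+\frac{\beta^2N}{4}(q^2-p^2).
\end{equation}

We use two textbook facts.

\medskip\noindent\emph{Gaussian interpolation} (see \cite[Section 1.3]{Tal11}).
Let $G_t=\sqrt t\,X+\sqrt{1-t}\,Y+m_t$, where $X,Y$ are independent centered
Gaussian vectors indexed by a finite set and $m_t$ is deterministic and affine
in $t$. Let $C_t$ be the covariance matrix of $G_t$, and let a dot denote
$d/dt$. If $\Phi$ is $C^2$ with bounded first and second derivatives, then
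$\E\Phi(G_t)$ is continuous on $[0,1]$. On $(0,1)$, the chain rule and Gaussian
integration by parts give
\begin{equation}\label{eq:gauss}
\frac{d}{dt}\E\Phi(G_t)=\sum_x\dot m(x)\,\E\,\partial_x\Phi(G_t)
+\frac12\sum_{x,y}\dot C(x,y)\,\E\,\partial_x\partial_y\Phi(G_t).
\end{equation}

\noindent\emph{Hoeffding's inequality} \cite{Hoe63}. If $A$ is the average of
$N$ independent variables with values in $[-S^2,S^2]$, then for $r>0$,
\begin{equation}\label{eq:hoeffding}
\mathbb P\big(N(A-\E A)^2>r\big)\le2e^{-r/(2S^4)}.
\end{equation}

\section{Proof of the main theorem}
We prove the result in the following quantitative form, which is also the one
given in \cite{She24}.

\begin{theorem}[quantitative form of Theorem \ref{thm:main}]\label{thm:rate}
Let $0\le\beta\le1/(3S^2)$. For every fixed $u\in\R$,
\[
\E e^{\ii uF_N}=e^{-u^2\nu^2/2}+O(N^{-1/2}).
\]
\end{theorem}

We begin with the identity. It holds for all $\beta$.

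\begin{lemma}\label{lem:identity}
Let $\lambda=\lambda(t)$ be affine, and let $f:\R\to\mathbb C$ be $C^2$ with
$|f'|,|f''|\le M$. Write $L=L_{t,\lambda(t)}$. Then $\E f(L)$ is continuous on
$[0,1]$, and for $0<t<1$,
\[
\frac{d}{dt}\E f(L)=\E\Big[(1+\dot\lambda)f'(L)\av{Q}_{t,\lambda}
+\big(f''(L)-f'(L)\big)\av{T}_{t,\lambda}\Big]+\theta_t,
\qquad|\theta_t|\le3M\beta^2S^4 .
\]
\end{lemma}
\begin{proof}
Put $U_{k,l}=N^{-2}\sum_i(\sigma_i^k\sigma_i^l)^2\in[0,S^4/N]$. Since
$\sum_{i<j}\sigma_i^k\sigma_j^k\sigma_i^l\sigma_j^l
=\frac{N^2}{2}(R_{k,l}^2-U_{k,l})$, the definition of $\cH_t$ gives
\begin{align*}
\frac12\frac{d}{dt}\Cov\big(\cH_t(\sigma^k),\cH_t(\sigma^l)\big)
&=\frac{\beta^2N}{4}\big[(R_{k,l}-q)^2-U_{k,l}\big],\\
\frac{d}{dt}\E\cH_t(\sigma^k)
&=\frac{\beta^2N}{4}\big[(R_{k,k}-p)^2-(R_{k,k}-q)^2\big].
\end{align*}
In the first line, $z$ supplies the $q^2$ that completes the square.

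Let $x=(\sigma^1,\sigma^2)$, $y=(\sigma^3,\sigma^4)$ and
$G_t(x)=\cH_t(\sigma^1)+\cH_t(\sigma^2)+\lambda(t)Q$. Summing the two formulas
over the replica indices shows that, each up to an error of at most
$\beta^2S^4$,
\[
\dot m(x)+\tfrac12\dot C(x,x)\ \text{ equals }\ (1+\dot\lambda)Q,
\qquad
\tfrac12\dot C(x,y)\ \text{ equals }\ T .
\]
Take $\Phi(G)=f(\log\sum_xe^{G(x)})$. In terms of the Gibbs weights
$\pi_x=e^{G_t(x)-L}$, its derivatives at $G_t$ are
\[
\partial_x\Phi=f'(L)\pi_x,\qquad
\partial_x\partial_y\Phi=f'(L)\pi_x\mathbf 1_{x=y}
+\big(f''(L)-f'(L)\big)\pi_x\pi_y .
\]
Substituting into \eqref{eq:gauss} proves the lemma.
\end{proof}

Next we show that the overlap and the self-overlap concentrate at every time.

\begin{lemma}\label{lem:overlap}
If $\beta\le1/(3S^2)$, then $\E\av{Q}_{t,0}\le4$ for all $t\in[0,1]$.
\end{lemma}
\begin{proof}
We may assume $\beta>0$. Let
\[
\psi(t)=\E L_{t,3-2t}-\E L_{t,0}=\E\log\av{e^{(3-2t)Q}}_{t,0}.
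\]
Apply Lemma \ref{lem:identity} to both terms, with $f$ the identity. The two
errors total at most $6\beta^2S^4\le1$. Using $T\ge0$ and \eqref{eq:TQ}, we get
\begin{align*}
\psi'(t)&\le-\E\av{Q+T}_{t,3-2t}+\E\av{T-Q}_{t,0}+1\\
&\le-\E\av{Q}_{t,3-2t}+\E\av{Q}_{t,0}+1\ \le\ 1 .
\end{align*}
The last step holds because $\partial_\lambda\av{Q}_{t,\lambda}$ is the variance
of $Q$ under $\av{\cdot}_{t,\lambda}$, and so is nonnegative. Since $3-2t\ge1$,
Jensen's inequality, used twice, gives
\[
\E\av{Q}_{t,0}\le\psi(t)\le\psi(0)+1\le\log\E\av{e^{3Q}}_{0,0}+1 .
\]

Under the probability measure $\mathbb P_0=\E\av{\cdot}_{0,0}$, the pairs
$(\sigma_i^1,\sigma_i^2)$, $i\le N$, are i.i.d.\ and take the value
$(\gamma,\gamma')$ with probability $\E[w(\gamma)w(\gamma')/W^2]$. By
\eqref{eq:pq}, the averages $R_{1,1},R_{2,2},R_{1,2}$ have means $p,p,q$. If
$Q>s$, one of their three squared deviations exceeds $s/(\beta^2N)$. Hence
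\eqref{eq:hoeffding} gives
$\mathbb P_0(Q>s)\le6e^{-s/(2\beta^2S^4)}\le6e^{-4s}$, and
\[
\E\av{e^{3Q}}_{0,0}=1+\int_0^\infty3e^{3s}\,\mathbb P_0(Q>s)\,ds\le19<e^3 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rate} and \ref{thm:main}]
Let $N\ge u^2$. Apply Lemma \ref{lem:identity} with $\lambda=0$,
$f(a)=e^{\ii ua/(2\sqrt N)}$ and $M=|u|/(2\sqrt N)$. By \eqref{eq:TQ} and Lemma
\ref{lem:overlap},
\[
\big|\E f(L_{1,0})-\E f(L_{0,0})\big|
\le M\int_0^1\big(5\,\E\av{Q}_{t,0}+1\big)\,dt\le21M .
\]
Insert \eqref{eq:ends}, center both sides by the same constant, and integrate
out $z$, which is independent of $Z_N$. This gives
\[
\Big|\,e^{-u^2\beta^2q^2/4}\;\E e^{\ii uF_N}
-\Big(\E e^{\ii u(\log W-\E\log W)/\sqrt N}\Big)^N\Big|
\le\frac{11|u|}{\sqrt N}.
\]
As a Lipschitz function of $\eta$, the variable $\log W$ has a finite third
moment. So the $N$th power above equals
\[
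\Big(1-\frac{u^2\Var(\log W)}{2N}+O(N^{-3/2})\Big)^N
=e^{-u^2\Var(\log W)/2}+O(N^{-1/2}).
\]
Multiplying by $e^{u^2\beta^2q^2/4}$ proves Theorem \ref{thm:rate}.
Characteristic functions are bounded by $1$, so $\nu^2\ge0$, and L\'evy's
continuity theorem gives the convergence in distribution.

It remains to check that $(p,q)$ is unique. This is clear for $\beta=0$. For
$\beta>0$, note that $\av{\cdot}_{1,0}$ is the Gibbs average of $H_N$, which
does not involve $(p,q)$. Lemma \ref{lem:overlap} at $t=1$ shows that
$\E\av{(R_{1,1}-p)^2}_{1,0}$ and $\E\av{(R_{1,2}-q)^2}_{1,0}$ are $O(1/N)$. Thus
$p$ and $q$ are the limits of the self-overlap and the overlap in the GS model.
They are therefore unique, and they are the constants of \cite{She24}.
\end{proof}

\begin{remark}
The proof is now complete. If one wants a larger range of $\beta$, the slope
$\dot\lambda=-1$ and the Gaussian linearization of \cite{GT02a,KN26} extend both
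theorems to all $\beta<1/S^2$. Only the bound in Lemma \ref{lem:overlap} has to
be replaced.

Fix $\kappa>1$ with $\kappa\beta^2S^4<1$, and put $\lambda=\kappa-t$ and
$\psi(t)=\E\log\av{e^{\lambda Q}}_{t,0}$. Lemma \ref{lem:identity},
\eqref{eq:TQ} and Jensen's inequality give
$\psi'\le\E\av{Q}_{t,0}+6\le\psi/\lambda+6$. So $(\lambda\psi)'\le6\kappa$, and
$(\kappa-1)^2\,\E\av{Q}_{t,0}\le\kappa(\psi(0)+6)$.

To bound $\psi(0)$, write $Q=\frac{\beta^2}{4N}|\sum_iV_i|^2$, where
$V_i\in\R^4$ is $(\sigma_i^k\sigma_i^l)_{k,l\le2}$ minus its
$\mathbb P_0$-mean. The range of $V_i$ has squared diameter at most $8S^4$,
because $|a\otimes a-b\otimes b|^2\le|a|^4+|b|^4$ for $a,b\in\R^2$. Hoeffding's
lemma \cite{Hoe63} states that $\E e^{X}\le e^{\ell^2/8}$ if $X$ is centered and
takes values in an interval of length $\ell$. With $\xi$ an independent standard
Gaussian vector in $\R^4$, it gives
\[
e^{\psi(0)}\le\E\av{e^{\kappa Q}}_{0,0}
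=\E\big\langle e^{\beta\sqrt{\kappa/(2N)}\;\xi\cdot\sum_iV_i}\big\rangle_{0,0}
\le\E e^{\kappa\beta^2S^4|\xi|^2/2}=(1-\kappa\beta^2S^4)^{-2}.
\]
\end{remark}

\end{document}
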